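# Tightening Hard SDP Shape Constraints in RKHSs: The Optimal Rate Depends on the Matrix Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hard SDP shape constraint asks a $P\times P$ matrix of derivatives of a kernel model to be positive semidefinite at every point of a $d$-dimensional box. The covering method of Aubin-Frankowski and Szabó (2022) guarantees this with accuracy $\varepsilon$ through $O(\varepsilon^{-d})$ conic constraints. We determine, to leading order, how far this exponent can be lowered when arbitrary semidefinite descriptions with auxiliary variables are allowed. Let $q=\min(d,P-1)$. For smooth kernels, size $O(\varepsilon^{-(d+q)/4})$ suffices. Size $\Omega(\varepsilon^{-(d+q-7\sqrt q-14)/4})$ is necessary, even for the Gaussian kernel. Each row of the constraint thus costs as much as an input dimension, until $P=d+1$. Beyond this threshold, a plain grid with a quadratic buffer has the optimal exponent to leading order. The lower bound rests on a matrix polynomial that is degenerate at many scales at once.

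**Keywords:** vector-valued reproducing kernel Hilbert space, shape-constrained optimization, semidefinite lift, lower bound

## 1. Introduction

Prior knowledge on a predictive model often takes the form of an inequality that must hold everywhere. A density is non-negative, a production function is increasing, and a conditional covariance is positive semidefinite (PSD). For a model $f$ in a vector-valued reproducing kernel Hilbert space (vRKHS) $\mathcal F_K$, these requirements are instances of
$$\mathbf Df(x)+bI_P\succeq0\qquad\forall x\in\mathscr K,\tag{1}$$
where $\mathbf D$ is a symmetric $P\times P$ array of linear differential operators, $b$ is a bias and $\mathscr K\subset\mathbb R^d$ is compact.

Aubin-Frankowski and Szabó (2022) *tighten* (1) into the finitely many constraints
$$\eta_m\|f\|_K I_P\preceq \mathbf Df(\tilde x_m)+bI_P,\qquad m=1,\dots,M,\tag{2}$$
obtained from a covering of $\mathscr K$. Their error is $O(M^{-1/d})$ for every $P$, and they attribute this slow rate to the covering. This leaves open what the best rate of any tightening is, and whether matrix constraints are harder than scalar ones.

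Faster rates are known in neighbouring settings. Kernel sums of squares benefit from smoothness, but do not guarantee (1) at finite size (Muzellec et al., 2022). Sum-of-squares certificates for matrix polynomials on the sphere converge quadratically in the degree (Fang and Fawzi, 2021). For scalar trigonometric polynomials, Zhao and Gan (2026) show that the optimal degree is of order $\varepsilon^{-1/4}$, which gives a Gram matrix with $O(\varepsilon^{-d/2})$ entries. Their lower bound concerns that hierarchy only.

Lower bounds for *all* semidefinite descriptions come from two directions. Scheiderer (2018) proves that cones of non-negative polynomials have in general no exact description, without giving a rate. Lee et al. (2015), and more recently Kothari and Lin (2026), OpenAI (2026) and Pelleriti and Pokutta (2026), prove size bounds for combinatorial problems of growing dimension. None of these results identifies the exponent of $1/\varepsilon$ for (1), or its dependence on $P$.

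Writing $q=\min(d,P-1)$, our **contributions** are the following.

1. We construct tightenings of accuracy $\varepsilon$ and size $O(\varepsilon^{-(d+q)/4})$.
2. We prove that every semidefinite tightening of accuracy $\varepsilon$ has size $\Omega(\varepsilon^{-(d+q-7\sqrt q-14)/4})$. This is the main result. It holds for the Gaussian kernel, and already for matrix polynomials of degree four.
3. For $P\ge d^2$ we sharpen the lower bound to $\Omega(\varepsilon^{-(d-17)/2})$. The constraints (2), with a smaller buffer, are then optimal up to an additive constant in the exponent.

| Matrix order | Exponent of (2) | Upper bound (Theorem 2) | Lower bound (Corollary 4) |
|---|---|---|---|
| $P=1$ | $d$ | $d/4$ | $(d-14)/4$ |
| $P\le d+1$ | $d$ | $(d+P-1)/4$ | $(d+P-1)/4-O(\sqrt P)$ |
| $P\ge d+1$ | $d$ | $d/2$ | $d/2-O(\sqrt d)$ |
| $P\ge d^2$ | $d$ | $d/2$ | $(d-17)/2$ |

*Table 1: Exponent of $1/\varepsilon$ in the size of a tightening.*

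**Structure of the paper.** Section 2 defines accuracy and size. Section 3 gives the upper bound and Section 4 the lower bound. Section 5 concludes. All proofs are in Appendix A.

**Notation:** We write $[n]=\{1,\dots,n\}$. The Euclidean norm is $|\cdot|$, the Frobenius norm is $\|\cdot\|_F$, and $\|B\|_4=\|BB^\top\|_F^{1/2}$ is the Schatten 4-norm. The $L^2$ norm of a matrix function refers to $\|\cdot\|_F$. For a function $g$ of $k$ arguments and $J\subseteq[k]$, the *mixed difference* is
$$\Delta^J_{u,u'}g=\sum_{I\subseteq J}(-1)^{\#I}g(u^I),$$
where $u^I$ is $u$ with its entries in $I$ replaced by those of $u'$. Constants implied by $O(\cdot)$, $\lesssim$ and $\gtrsim$ may depend on $d$, $P$, $K$, $\mathbf D$ and the fixed parameters of a statement, but not on $\varepsilon$ or on the tightening.

## 2. Problem Formulation

Let $\mathscr K=[-1,1]^d$, and let $C$ be the set of pairs $(f,b)\in\mathcal F_K\times\mathbb R$ satisfying (1).

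**Definition 1 (Accuracy and size).** A set $T\subseteq C$ is an *$\varepsilon$-tightening* if
$$(f,b)\in C\ \Longrightarrow\ (f,b+\varepsilon\|f\|_K)\in T.$$
It has *size* at most $N$ if
$$T=\big\{(f,b):\ \exists\,\beta\ge\|f\|_K,\ \exists\,z,\ \ \mathcal E(f,b,\beta,z)=0,\ \ \mathcal A_m(f,b,\beta,z)\succeq0\ \ \forall m\in[M]\big\}.$$
Here $z$ is a finite-dimensional variable, $\mathcal E$ and the $\mathcal A_m$ are affine, $\mathcal A_m$ is symmetric of order $r_m$, and $1+\sum_m r_m^2\le N$. We denote by $N(\varepsilon)$ the least size of an $\varepsilon$-tightening.

The upper and lower bounds each use one assumption.

- **(S) Smoothness.** $\|\mathbf Df\|_{C^4(\mathscr K)}\lesssim\|f\|_K$ for all $f\in\mathcal F_K$.
- **(R) Richness.** There is a continuous $\omega>0$ on $\mathscr K$ such that, for every symmetric $P\times P$ matrix polynomial $F$ of degree at most four, some $f\in\mathcal F_K$ satisfies $\mathbf Df=\omega F$ on $\mathscr K$.

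**Remarks:**

- *Meaning of the accuracy.* Suppose that $(\bar f,\bar b)$ minimizes an objective over $C$, and that the objective is $L_b$-Lipschitz in $b$. Replacing $C$ by an $\varepsilon$-tightening raises the optimal value by at most $L_b\|\bar f\|_K\,\varepsilon$. This is the mechanism behind the a priori bound of Aubin-Frankowski and Szabó (2022). With anchors in $\mathscr K$, their tightening (2) has accuracy $\max_m\eta_m$ and size $1+P^2M$.
- *Meaning of the size.* We count matrix entries, so that many small blocks and one large block are compared on the same footing. Equations, auxiliary variables and the evaluation of linear functionals of $f$ are free. If size is measured by $\sum_m r_m$ instead, our lower bounds hold with half the exponent.

**Examples:** Let $f=(f_{jl})_{j\le l}$ collect the entries of a symmetric matrix, let $K=k_0I$ for a scalar kernel $k_0$, and let $\mathbf Df=[Df_{jl}]$ for a non-zero constant-coefficient operator $D$. The choice $D=\mathrm{Id}$ gives PSD-valued regression, and $D=\partial_1$ gives monotonicity in the Loewner order. Assumption (S) holds for sufficiently smooth $k_0$, by the reproducing property for derivatives (Aubin-Frankowski and Szabó, 2022, Lemma 1).

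- *Translation-invariant kernels.* Assumption (R) holds if $k_0$ has a spectral density bounded below near the origin, as the Gaussian and Matérn kernels do. Indeed, take a smooth, even, non-zero $\psi\ge0$, supported near the origin and away from the zeros of the symbol of $D$. Then $\omega(x)=\int\cos\langle\xi,x\rangle\,\psi(\xi)\,d\xi$ is positive on $\mathscr K$. The Fourier transform of $\omega F_{jl}$, divided by the symbol, is smooth and has support in that of $\psi$. It therefore defines the required $f_{jl}$ in the RKHS.
- *Polynomial matrix inequalities.* Assumption (R) holds with $\omega=1$ for $D=\mathrm{Id}$ and $k_0(x,x')=(1+\langle x,x'\rangle)^4$.

## 3. Upper Bound

There are two natural ways to discretize (1). One can cover $\mathscr K$ and keep the matrix inequality. Alternatively, one can cover $\mathscr K\times\mathbb S^{P-1}$ and treat $v^\top\mathbf Df(x)v+b\ge0$ as a scalar constraint. The second way adds $P-1$ dimensions but doubles the order of accuracy.

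**Theorem 2 (Tightenings of order two and four).** *Assume (S). For $\varepsilon\in(0,1]$ there are $\varepsilon$-tightenings*

1. *of the form (2), with size $O(\varepsilon^{-d/2})$;*
2. *with blocks of order at most $\binom{d+P+1}{2}$ and size $O(\varepsilon^{-(d+P-1)/4})$.*

*Hence $N(\varepsilon)\lesssim\varepsilon^{-(d+q)/4}$.*

*Proof idea.* A periodic parametrization removes the boundary. Part 1 then uses that the gradient vanishes at a minimum. Part 2 certifies the cubic Taylor polynomial on each cell by a sum of squares of fixed degree.

**Remark:** Part 1 is the classical Chebyshev-grid argument (cf. Ehlich and Zeller, 1964). Part 2 rests on Lemma 5, a polynomial form of the decomposition of Fefferman and Phong (1978). Zhu and Cartis (2026) study related sum-of-squares properties of regularized cubics. The Fefferman–Phong inequality is known to fail for systems (Brummelhuis, 1990), which suggests that matrix constraints may be more expensive. The next section measures by how much.

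## 4. Lower Bound

We now show that the better of these two constructions is optimal to leading order.

**Theorem 3 (Multiscale lower bound).** *Assume (R). Let $L\ge1$, $1\le n\le d-6L$ and $0\le n'\le P+5-6L$ be integers, and let $0=\gamma_0<\gamma_1<\dots<\gamma_L=1$. Put*
$$\kappa=\min_{0\le i<L}\big[n(1+\gamma_i)+n'(1-\gamma_{i+1})\big].$$
*Then $N(\varepsilon)\gtrsim\varepsilon^{-(\kappa-8)/4}$ for $\varepsilon\in(0,1]$.*

*Proof idea.* The hard instances are built from the quartic on $\mathbb C^3=\mathbb R^6$
$$p(s)=1+|s_1s_2|^2+|s_2s_3|^2+|s_3s_1|^2-4\,\mathrm{Re}(s_1s_2s_3).\tag{3}$$
This is a complex version of the polynomial of Choi and Lam (1977), and it is non-negative by the AM–GM inequality. Let $\tau\approx\varepsilon^{1/4}$. The proof has three ingredients.

- There is a PSD matrix polynomial $F$, with bounded coefficients, such that $v^\top F(x)v$ is close to $\tau^4p(s^0+\dots+s^{L-1})$ on a prescribed finite set (Lemma 9). Changing $s^i$ moves $x$ by about $\tau^{1+\gamma_i}$ and, if $i\ge1$, moves $v$ by about $\tau^{1-\gamma_i}$.
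- We place $F$ in random position. A small tightening then yields a vector-valued square root of this function with very small mixed differences (Lemmas 6 and 7).
- No square root of $p(w_1+\dots+w_k)$ has all its $k$-fold mixed differences small, however large $k$ is (Lemma 8).

Informally, a tightening must resolve each level $i\ge1$ either in $x$ or in $v$, and level $0$ in $x$. The minimum defining $\kappa$ is the cheapest way to do so.

**Corollary 4 (Optimal exponent).** *Assume (R) and (S), and let $q=\min(d,P-1)$. For $\varepsilon\in(0,1]$,*
$$\varepsilon^{-(d+q-7\sqrt q-14)/4}\ \lesssim\ N(\varepsilon)\ \lesssim\ \varepsilon^{-(d+q)/4}.$$
*If $P\ge d^2$, then $\varepsilon^{-(d-17)/2}\lesssim N(\varepsilon)\lesssim\varepsilon^{-d/2}$. The lower bounds need only (R).*

**Remarks:**

- *Consequence for coverings.* To leading order, the rate $M^{-1/d}$ of (2) can be improved to $M^{-4/(d+q)}$ and no further. The curse of dimensionality is not caused by the covering, and an analytic kernel does not remove it.
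- *Origin of the tools.* The passage from a lift to a factorization is due to Gouveia et al. (2013). Replacing an averaged PSD factor by a regular Gram factor is the strategy of Kothari and Lin (2026); see also OpenAI (2026) and Pelleriti and Pokutta (2026). Lemma 7 is a continuous variant of that idea. To our knowledge, Lemmas 8 and 9 and the resulting dependence on $P$ are new.
- *Scope.* The tightening must be fixed before the objective is known. The bound does not apply to adaptive schemes such as the soap bubble algorithm of Aubin-Frankowski and Szabó (2022).

## 5. Conclusions

For smooth and rich models, the optimal size of a tightening of (1) has exponent $(d+\min(d,P-1))/4$, up to an additive term $O(\sqrt{\min(d,P)})$. Large matrix constraints therefore have about twice the exponent of scalar ones.

Two cases remain open. Our lower bounds are trivial for $d\le14$. Moreover, (R) fails for the full Hessian, whose entries obey differential identities. For joint convexity, our results thus give only the upper bound $O(\varepsilon^{-(2d-1)/4})$.

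## Appendix A. Proofs

Section A.1 contains five auxiliary lemmas. Section A.2 derives the results of Sections 3 and 4 from them.

### A.1 Auxiliary Lemmas

**Lemma 5 (Local certificate).** *For every $n$ there is $\alpha>0$ with the following property. If $J$ is a polynomial of degree at most three and $J+|u|^4\ge0$ on $\mathbb R^n$, then*
$$J+\alpha(1+|u|^4)=\sigma+\mu(1-|u|^2),$$
*where $\mu\ge0$ and $\sigma$ is a sum of squares of polynomials of degree at most two.*

**Proof.** Let $\mu=\inf_{|u|<1}(J+|u|^4)/(1-|u|^2)\ge0$ and $F=J+|u|^4-\mu(1-|u|^2)$. Then $F\ge0$ on $\mathbb R^n$. Along a minimizing sequence $F$ tends to zero, so $F(u^*)=0$ for some $|u^*|\le1$. In suitable orthonormal coordinates $z$ centred at $u^*$,
$$F=\sum_i\lambda_iz_i^2+F_3(z)+|z|^4,\qquad\lambda_1\ge\dots\ge\lambda_n\ge0,$$
with $F_3$ a cubic form.

Non-negativity along lines through $u^*$ gives $F_3(z)^2\le4|z|^4\sum_i\lambda_iz_i^2$. Thus $|F_3|\le2\sqrt{\lambda_i}\,|z|^3$ on the subspace $z_1=\dots=z_{i-1}=0$. Consequently, for $i\le j\le l$, the coefficient of $z_iz_jz_l$ is $O(\sqrt{\lambda_i})$. We can therefore write $F_3=2\sum_i\sqrt{\lambda_i}\,z_iR_i$, where the quadratic forms $R_i$ have coefficients bounded in terms of $n$. Hence
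$$J=\sum_i(\sqrt{\lambda_i}\,z_i+R_i)^2+\mu(1-|u|^2)+R,\qquad R=|z|^4-|u|^4-\sum_iR_i^2 .$$
As a polynomial in $u$, $R$ has coefficients bounded in terms of $n$.

Finally, $2(1+|u|^4)=(1+|u|^2)^2+(1-|u|^2)^2$. The first term is a positive combination of the squares of all monomials of degree at most two. So $1+|u|^4$ has a positive definite Gram matrix, and $R+\alpha(1+|u|^4)$ is a sum of squares for $\alpha$ large in terms of $n$. ∎

**Lemma 6 (Balanced factorization).** *Let $\mathcal S$ be a finite-dimensional set defined by affine equations and by linear matrix inequalities of orders $r_m$, with $1+\sum_mr_m^2\le N$. Let $z$ be a random point of $\mathcal S$, and let $\ell$ be an independent random affine function that is non-negative on $\mathcal S$. Suppose that both take finitely many values, each with positive probability, and that $\ell(z)\le R$. Then there are finitely many PSD matrices $A_m(z)$, $Q_m(\ell)$ with*
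$$\ell(z)=\sum_m\operatorname{tr}\big(A_m(z)Q_m(\ell)\big),\qquad\mathbb E\|A_m\|_F^2\le1,\qquad\sum_m\big(\mathbb E\|Q_m\|_F^2\big)^{1/2}\le R\sqrt N .$$

**Proof.** Let $\mathcal A_m\succeq0$ be the inequalities and let $z_0$ be a relative interior point of $\mathcal S$. On the affine hull of $\mathcal S$, the kernel of $\mathcal A_m$ contains that of $\mathcal A_m(z_0)$. Compressing each $\mathcal A_m$ to the range of $\mathcal A_m(z_0)$ thus gives a strictly feasible description of $\mathcal S$ in its affine hull. By strong duality,
$$\ell=\inf_{\mathcal S}\ell+\sum_m\operatorname{tr}(\mathcal A_mQ_m)\quad\text{on }\mathcal S,\qquad Q_m\succeq0 .$$
Treat the constant as a block of order $r_0=1$. This gives a factorization, which we rescale block by block as in Lewis (1978).

Fix a block and drop its index. Compress $A$ and $Q$ to the range of $\mathbb EA$, discarding the block if this range is zero. Let $r$ be the new order. Maximize $\det H$ over the compact set $\{H\succeq0:\mathbb E(\operatorname{tr}HA)^2\le1\}$, and replace $(A,Q)$ by $(H^{1/2}AH^{1/2},H^{-1/2}QH^{-1/2})$. The maximizer is now $I$, and the optimality conditions read
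$$\mathbb E(\operatorname{tr}A)^2=1,\qquad I=r\,\mathbb E[(\operatorname{tr}A)A].$$
So $\mathbb E\|A\|_F^2\le1$. With $S=\operatorname{tr}(AQ)$, we also have
$$\|Q\|_F\le\operatorname{tr}Q=r\,\mathbb E_z[(\operatorname{tr}A)S]\le r(\mathbb E_zS^2)^{1/2}.$$
The $S_m$ are non-negative with sum at most $R$, so $\sum_mS_m^2\le R^2$. The Cauchy–Schwarz inequality gives $\sum_mr_m(\mathbb ES_m^2)^{1/2}\le R\sqrt N$. ∎

**Lemma 7 (Square roots of random averages).** *Let $E_1,\dots,E_k$ be coordinate subspaces of a space $\mathbb V=\mathbb R^{\dim\mathbb V}$, let $U_j\subset E_j$ be finite, and let $c>0$. Let the $\theta_j$ be independent and uniform on $\{\theta\in E_j:|\theta|_\infty\le c\}$. For a bounded, compactly supported, Borel function $Q$ from $\mathbb V\times[0,1]^k$ to the PSD matrices of order $r$, put*
$$Q_\theta(a)=\int_{[0,1]^k}Q\Big(a+\sum_jt_j\theta_j,\ t\Big)dt .$$
*Then there are Borel matrix functions $B_u(\theta,a)$ of a common shape, indexed by $u\in\prod_jU_j$, such that $B_uB_u^\top=Q_\theta(a+\sum_ju_j)$ and, for all $J,u,u'$,*
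$$\mathbb E_\theta\int_{\mathbb V}\|\Delta^J_{u,u'}B\|_4^4\,da\ \le\ c'\,\|Q\|_{L^2}^2\prod_{j\in J}|u_j-u_j'|_1 .$$
*The constant $c'$ depends only on $c$, $k$ and $\max_j\#U_j$.*

**Proof.** *Step 1: two inequalities.* For a matrix function $\Phi$ on $\mathbb V\times[0,1]$, let $\mathcal R_j\Phi(a)=\int_0^1\Phi(a+t\theta_j,t)\,dt$. For $u\in E_j$,
$$\|\mathcal R_j\Phi\|_{L^2}\le\|\Phi\|_{L^2},\qquad\mathbb E_{\theta_j}\|\mathcal R_j\Phi(\cdot+u)-\mathcal R_j\Phi\|_{L^2}^2\le\frac{2\pi}{c}\,|u|_1\|\Phi\|_{L^2}^2.\tag{4}$$
The first bound is Jensen's inequality. The second is the usual smoothing property of the X-ray transform, which we verify.

The Fourier transform of $\mathcal R_j\Phi$ is $\int_0^1e^{\mathrm it\langle\theta_j,\xi\rangle}\hat\Phi(\xi,t)\,dt$. Let $\xi'$ be the projection of $\xi$ on $E_j$. Then $|e^{\mathrm i\langle u,\xi\rangle}-1|^2\le2|u|_1|\xi'|_\infty$. For $\xi'\ne0$, the variable $\langle\theta_j,\xi\rangle$ has density at most $1/(2c|\xi'|_\infty)$. Plancherel's theorem, first in $t$ and then in $\xi$, gives the claim.

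For PSD matrices $X,X'$ we also use a case of the inequality of Birman et al. (1975):
$$\|X-X'\|_4^4\le\|X^2-X'^2\|_F^2.\tag{5}$$
Indeed, if $v$ is a unit eigenvector of $X-X'$ with eigenvalue $\lambda$, then
$$|v^\top(X^2-X'^2)v|=|\lambda|\,v^\top(X+X')v\ge\lambda^2.$$
Square and sum over an orthonormal eigenbasis.

*Step 2: induction.* Let $D_j$ be the injective linear map that sends $g\in\mathbb R^{U_j}$ to the list of its values $g(u)$ and of its quotients $(g(u)-g(u'))/|u-u'|_1^{1/4}$, $u\ne u'$. Put $\mathcal D_j=D_1\otimes\dots\otimes D_j\otimes I_r$. Let $Q_0=Q$ and $Q_j=\mathcal R_jQ_{j-1}$, where $\mathcal R_j$ acts on the variables $(a,t_j)$. Then $Q_k=Q_\theta$.

We construct block columns $B^{(j)}=(B^{(j)}_u)_{u\in U_1\times\dots\times U_j}$, depending on $(\theta_{\le j},a,t_{>j})$, with
$$B^{(j)}_uB^{(j)\top}_u=Q_j\Big(a+\sum_{i\le j}u_i,\ t_{>j}\Big),\qquad\mathbb E\iint\|\mathcal D_jB^{(j)}\|_4^4\,da\,dt_{>j}\le c_j\|Q\|_{L^2}^2.\tag{6}$$
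Start from $B^{(0)}=Q^{1/2}$. Given $B^{(j-1)}$, set
$$\Phi=(\mathcal D_{j-1}B^{(j-1)})(\mathcal D_{j-1}B^{(j-1)})^\top,\qquad X=(\mathcal R_j\Phi)^{1/2}.$$
The range of $X$ lies in that of the injective map $\mathcal D_{j-1}$. Hence $X=\mathcal D_{j-1}Y$ for a unique block column $Y$, and $YY^\top=\mathcal R_j(B^{(j-1)}B^{(j-1)\top})$. Define $B^{(j)}_{(u,u_j)}(a)=Y_u(a+u_j)$. The diagonal blocks of $YY^\top$ give the first part of (6).

Up to the order of its rows, $\mathcal D_jB^{(j)}$ is the vertical stack of the matrices
$$X(a+u_j)\qquad\text{and}\qquad\frac{X(a+u_j)-X(a+u_j')}{|u_j-u_j'|_1^{1/4}}.$$
The function $\Phi$ does not depend on $\theta_j$. By (4) and (5), each of these matrices therefore has $\mathbb E\iint\|\cdot\|_4^4$ at most $\max(1,2\pi/c)\,\mathbb E\|\Phi\|_{L^2}^2$. Since $\|\Phi\|_F^2=\|\mathcal D_{j-1}B^{(j-1)}\|_4^4$, the triangle inequality gives the second part of (6).

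Take $B=B^{(k)}$. A mixed difference $\Delta^J_{u,u'}B$ is either zero or equal to $\prod_{j\in J}|u_j-u_j'|_1^{1/4}$ times a block of $\mathcal D_kB$. The lemma follows. ∎

**Lemma 8 (Rigidity of $p$).** *For every $k\ge1$ there are a finite set $W\subset\mathbb C^3$ and $\eta>0$ with the following property. If $h$ maps $W^k$ to a Euclidean space and*
$$\big|\,|h(w)|^2-p(w_1+\dots+w_k)\big|\le\eta\qquad\forall w\in W^k,$$
*then $|\Delta^{[k]}_{w,w'}h|\ge\eta$ for some $w,w'\in W^k$.*

**Proof.** Suppose the contrary. Let $\mathbb G=\bigcup_l2^{-l}\mathbb Z^6\subset\mathbb C^3$ and $\Gamma=\{z\in\mathbb G^k:\sum_jz_j=0\}$, both viewed as countable discrete groups.

*Step 1: an exact scalar solution.* Exhaust $\mathbb G$ by finite sets, let $\eta\to0$, and extract a pointwise limit of the Gram matrices of counterexamples. The limit is a PSD kernel $g$ on $\mathbb G^k$ with $g(w,w)=p(\sum_jw_j)$, whose $k$-fold mixed differences in the first argument vanish.

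The kernels with these properties form a convex set, compact for pointwise convergence and stable under translation by $\Gamma$. By the Markov–Kakutani theorem, one of them is $\Gamma$-invariant. Its feature map $h$, with values in a complex Hilbert space, satisfies $\Delta^{[k]}h=0$. It also satisfies $h(w+z)=\mathcal U_zh(w)$ for a unitary representation $\mathcal U$ of $\Gamma$.

Project $h$ on the closed span of the orbit of the unit vector $h(0)$. This projection commutes with $\mathcal U$. By Bochner's theorem, the span is $L^2(\hat\Gamma,\nu)$ for a probability measure $\nu$ on the characters $\chi$ of $\Gamma$. Here $h(0)$ is the constant $1$, and $\mathcal U_z$ is multiplication by $\chi(z)$. For almost every $\chi$ we obtain a function $h_\chi:\mathbb G^k\to\mathbb C$ with
$$h_\chi(0)=1,\qquad\Delta^{[k]}h_\chi=0,\qquad h_\chi(w+z)=\chi(z)h_\chi(w).$$
Put $\phi_\chi(s)=h_\chi(s,0,\dots,0)$. Then
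$$\phi_\chi(0)=1,\qquad\int|\phi_\chi(s)|^2\,d\nu(\chi)\le p(s)\quad\forall s\in\mathbb G.\tag{7}$$

*Step 2: $\phi_\chi$ is an exponential polynomial.* Let $\chi_1=1$. For $j\ge2$, let $\chi_j(u)$ be the value of $\chi$ at the element with $-u$ in position $1$, $u$ in position $j$ and zeros elsewhere. Then $h_\chi(w)=\phi_\chi(\sum_jw_j)\prod_j\chi_j(w_j)$. Writing $\mathsf t_u$ for translation by $u$, the identity $\Delta^{[k]}h_\chi=0$ gives
$$\prod_{j\in[k]}\big(1-\chi_j(u_j)\mathsf t_{u_j}\big)\phi_\chi=0\qquad\forall u_1,\dots,u_k\in\mathbb G .$$
As $u_j$ varies, the $j$-th factor spans the maximal ideal of the group algebra $\mathbb C[\mathbb G]$ attached to the character $\bar\chi_j$. The Chinese remainder theorem gives
$$\phi_\chi=\sum_\psi\pi_\psi\,\psi,\tag{8}$$
where $\psi$ runs over the distinct characters among the $\bar\chi_j$. Each summand is a finite linear combination of translates of $\phi_\chi$. Each $\pi_\psi$ has vanishing $k$-th differences, so it is the restriction of a polynomial on $\mathbb R^6$.

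*Step 3: growth.* For $s,u\in\mathbb G$ we have $p(s+tu)=O(t^{2l})$ with $l=2$. If $u$ has a single non-zero complex coordinate, this holds with $l=1$. By (7), the series $\sum_{t\ge1}t^{-2l-2}|\phi_\chi(s+tu)|^2$ is $\nu$-integrable. So for almost every $\chi$ and all such $s,u$, we have $\phi_\chi(s+tu)=o(t^{l+1})$ along the integers.

This bound passes to translates, hence to each summand of (8). Therefore $\pi_\psi$ has degree at most two, and it is affine in each of $s_1,s_2,s_3\in\mathbb R^2$ separately.

The quartic $p$ vanishes on the torus
$$\mathbb T=\{s:\ |s_1|=|s_2|=|s_3|=1,\ s_1s_2s_3=1\}.$$
Under the Haar measure of $\mathbb T$, any two coordinates are independent and centred. Hence
$$\pi_\psi(0)=\int_{\mathbb T}\pi_\psi.\tag{9}$$

*Step 4: removing discontinuous characters.* Call a character of $\mathbb G$ *tame* if it equals $e^{\mathrm i\langle\xi,\cdot\rangle}$ for some $\xi\in\mathbb R^6$. Any character $\psi$ agrees on $2^{-l}\mathbb Z^6$ with $e^{\mathrm i\langle\xi_l,\cdot\rangle}$ for some $|\xi_l|_\infty\le2^l\pi$. If $\psi$ is not tame, then $|\xi_l|_\infty\to\infty$, since a limit point of $(\xi_l)$ would make it tame.

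For such a $\psi$, let $I$ be an axis-parallel cube and $g$ a smooth function. Summation by parts along the largest coordinate of $\xi_l$ shows that the average of $\psi g$ over $I\cap2^{-l}\mathbb Z^6$ is $O(1/|\xi_l|_\infty)$. In particular it tends to zero.

Group the characters in (8) into classes modulo the tame ones. This gives $\phi_\chi=\sum_c\psi_c\phi_c$, where $\psi_c$ represents the class $c$ and
$$\phi_c(s)=\sum_{\psi\in c}\pi_\psi(s)\,e^{\mathrm i\langle\xi_\psi,s\rangle},$$
with distinct $\xi_\psi$ within each class. Let $\Psi_\chi=\sum_c|\phi_c|^2$, a continuous function on $\mathbb R^6$. The average of $|\phi_\chi|^2$ over $I\cap2^{-l}\mathbb Z^6$ then converges to the mean of $\Psi_\chi$ over $I$.

Apply Fatou's lemma to (7), first as $l\to\infty$ and then as $I$ shrinks to a point. It follows that $\Psi_\chi(s)$ is measurable in $\chi$ and that $\int\Psi_\chi(s)\,d\nu\le p(s)$ for every $s\in\mathbb R^6$. Using a countable dense subset of $\mathbb T$, we conclude that for almost every $\chi$, each $\phi_c$ vanishes on $\mathbb T$.

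*Step 5: separating the frequencies.* Fix such a $\chi$, a class $c$ and a point $s\in\mathbb T$. Consider the curve $(zs_1,z^2s_2,z^{-3}s_3)$, $|z|=1$, which lies in $\mathbb T$. Along it, $\pi_\psi$ and $\langle\xi_\psi,\cdot\rangle$ are Laurent polynomials $R_\psi(z)$ and $g_\psi(z)$. The differences of distinct $g_\psi$ are non-constant, because the exponents $\pm1,\pm2,\pm3$ are distinct and non-zero. By analytic continuation,
$$\sum_{\psi\in c}R_\psi e^{\mathrm ig_\psi}=0\quad\text{on }\mathbb C\setminus\{0\}.$$

The functions $e^{\mathrm ig_\psi}$ are linearly independent over the rational functions. Otherwise, take a shortest relation, divide it by its first term and differentiate. The resulting relation is shorter, hence trivial. So $Re^{\mathrm ig}$ is a non-zero constant for some rational $R$ and some non-constant Laurent polynomial $g$. This is impossible, since $e^{\mathrm ig}$ has an essential singularity at $0$ or at $\infty$.

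Thus $R_\psi=0$, and $z=1$ gives $\pi_\psi(s)=0$. By (9), $\pi_\psi(0)=0$ for every $\psi$. So $\phi_\chi(0)=0$, contradicting (7). ∎

**Lemma 9 (A triangular matrix polynomial).** *Let $L\ge1$ and $\lambda>0$. There is a polynomial $G(Y,v_0,V)\ge0$ in the variables $Y^0,\dots,Y^{L-1}\in\mathbb R^6$, $v_0\in\mathbb R$ and $V^1,\dots,V^{L-1}\in\mathbb R^6$ with the following properties.*

1. *$G$ is a real quadratic form in the coordinates of*
$$v_0,\qquad V^l,\qquad v_0Y^i,\qquad v_0\,Y^0\otimes Y^0,\qquad Y^i\otimes V^l\ \ (i\le l).$$
2. *At $Y^i=s^i$, $v_0=1$, $V^l=s^l$, its value is $p(\sum_is^i)+\lambda\big(1+\sum_{0\le i\le l<L}|s^i|^2|s^l|^2\big)$.*

**Proof.** Identify $\mathbb R^6$ with $\mathbb C^3$ and write $V^0=v_0Y^0$. With $i,l$ ranging over $\{0,\dots,L-1\}$, define
$$Z_{ab}=\sum_{i\le l}Y^i_aV^l_b+\sum_{i<l}Y^i_bV^l_a,\qquad Z_3=\sum_lV^l_3,\qquad\Sigma=\sum_{i\le l}|Y^i|^2|V^l|^2,$$
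$$G=v_0^2+|Z_{12}|^2+|Z_{23}|^2+|Z_{31}|^2-4\,\mathrm{Re}(Z_{12}Z_3)+\lambda(v_0^2+\Sigma)+\Lambda\sum_l|V^l-v_0Y^l|^2 .$$
Property 1 is clear. If $V^l=v_0Y^l$ for all $l$ and $S=\sum_iY^i$, then $Z_{ab}=v_0S_aS_b$ and $Z_3=v_0S_3$. In that case
$$G=v_0^2\,p(S)+\lambda(v_0^2+\Sigma),\tag{10}$$
which gives Property 2.

It remains to show that $G\ge0$ for large $\Lambda$. Otherwise there are points with $G<0$ along a sequence $\Lambda\to\infty$. By homogeneity in $(v_0,V)$, normalize them so that $v_0^2+\sum_{l\ge0}|V^l|^2=1$. Since
$$|Z_{12}|^2-4\,\mathrm{Re}(Z_{12}Z_3)\ge-4|Z_3|^2\ge-4L,$$
we get $\lambda\Sigma+\Lambda\sum_l|V^l-v_0Y^l|^2\le4L$. So $V^l-v_0Y^l\to0$, and $|Y^l||V^l|$ stays bounded.

Now $|V^l|^2\le|V^l-v_0Y^l|+|v_0|\,|Y^l||V^l|$. If $v_0\to0$ along a subsequence, then every $V^l$ tends to zero, contradicting the normalization. Hence $|v_0|$ is eventually bounded below, and $Y$ is eventually bounded. At a limit point, $V^l=v_0Y^l$ for all $l$, $v_0\ne0$, and the right-hand side of (10) is non-positive. This contradicts $p\ge0$. ∎

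### A.2 Proofs of the Main Results

#### A.2.1 Proof of Theorem 2

*Part 1.* Write $\cos\vartheta=(\cos\vartheta_1,\dots,\cos\vartheta_d)$. Cover $[0,2\pi]^d$ by $O(\delta^{-d})$ balls of radius $\delta$, with centres $\vartheta_m$. Let $(\vartheta^*,v^*)$ minimize $v^\top\mathbf Df(\cos\vartheta)v$ over $\vartheta\in[0,2\pi]^d$ and $|v|=1$. By periodicity, the gradient in $\vartheta$ vanishes there. By (S), the value at $(\vartheta_m,v^*)$ for the nearest centre exceeds the minimum by at most $c_0\delta^2\|f\|_K$, for a constant $c_0$.

Thus (2), with $\tilde x_m=\cos\vartheta_m$ and $\eta_m=c_0\delta^2$, implies (1). It has accuracy $c_0\delta^2$ and size $O(\delta^{-d})$.

*Part 2.* Let $n=d+P-1$. Parametrize $x\in\mathscr K$ by cosines and $v\in\mathbb S^{P-1}$ by spherical coordinates, taking $v=1$ if $P=1$. Then $g=v^\top\mathbf Df(x)v+b$ is a $2\pi$-periodic function on $\mathbb R^n$, and (1) means $g\ge0$.

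Cover $[0,2\pi]^n$ by $O(\delta^{-n})$ balls of radius $\delta$, with centres $\vartheta_m$. Let $J_m(u)$ be the cubic Taylor polynomial of $u\mapsto g(\vartheta_m+\delta u)$, which is linear in $(f,b)$. By (S), there is a constant $c_0>0$ such that
$$|g(\vartheta_m+\delta u)-J_m(u)|\le c_0\delta^4\|f\|_K|u|^4\qquad\forall u\in\mathbb R^n.\tag{11}$$
With $\alpha$ from Lemma 5, impose $\beta\ge\|f\|_K$ and, for each $m$,
$$J_m+c_0\delta^4\beta\,\big[\alpha(1+|u|^4)-2\alpha-1\big]=\sigma_m+\mu_m(1-|u|^2).\tag{12}$$
Here $\mu_m\ge0$, and $\sigma_m$ has a PSD Gram matrix of order $\binom{n+2}2$. This description has size $O(\delta^{-n})$.

For $|u|\le1$, (12) gives $J_m\ge c_0\delta^4\beta$. By (11), it follows that $g\ge0$.

Conversely, suppose that $g\ge0$ and take $\beta=\|f\|_K$. By (11), $J_m+c_0\delta^4\beta|u|^4\ge0$ on $\mathbb R^n$. Lemma 5, applied to $J_m/(c_0\delta^4\beta)$, shows that (12) is feasible once $b$ is raised by $(2\alpha+1)c_0\delta^4\beta$. If $\beta=0$, then $J_m=b\ge0$ and (12) is immediate. The accuracy is therefore $(2\alpha+1)c_0\delta^4$. ∎

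#### A.2.2 Proof of Theorem 3

Since $N(\varepsilon)\ge1$, we may take $\varepsilon$ small. If $L=1$, then $\kappa$ does not depend on $n'$, and we take $n'=0$.

*Step 1: choices independent of $\varepsilon$.* Introduce variables in $\mathbb R^6$:

- $w_{0,j}$ for $j\in[n]$, said to be of level $0$;
- $w_{i,j,j'}$ for $1\le i<L$, $j\in[n]$, $j'\in[n']$, said to be of level $i$.

Let $k$ be their number, and take $W$ and $\eta$ from Lemma 8. For $w\in W^k$, let $s^i(w)$ be the sum of the variables of level $i$. Choose $\lambda>0$ such that $\lambda(1+\sum_{i\le l}|s^i|^2|s^l|^2)\le\eta/2$ on $W^k$, and take $G$ from Lemma 9.

*Step 2: scaling.* For $\tau\in(0,1)$, put $\delta_i=\tau^{1+\gamma_i}$ and $\rho_i=\tau^{1-\gamma_i}$, so that $\rho_L=1$. For $y=(y^i)_{0\le i<L}$ and $v'=(v^l)_{1\le l<L}$, define
$$G_\tau(y,v_0,v')=\tau^4\,G\big((y^i/\delta_i)_i,\ v_0,\ (v^l/\rho_l)_l\big).$$
Multiply the five quantities in Lemma 9(1) by $\tau^2$. In the new variables, their coefficients are
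$$\tau^2,\qquad\tau^{1+\gamma_l},\qquad\tau^{1-\gamma_i},\qquad1,\qquad\tau^{\gamma_l-\gamma_i}.$$
All are at most one, the last because $i\le l$. Hence the coefficients of $G_\tau$ are bounded independently of $\tau$.

*Step 3: random instances.* Let $\mathbb V=E\oplus E'$, where $E=\mathbb R^{6L}$ carries $y$ and $E'=\mathbb R^{6(L-1)}$ carries $v'$. We use Lemma 7 with $n+n'$ indices, taking $E_j=E$ for $j\le n$, $E_j=E'$ for $j>n$, and $c=1/(2(n+n'+1))$. Let $\theta$ be as in that lemma. Let $a=(a_E,a_{E'})$ be independent of $\theta$ and uniform on $\{|a|_\infty\le c\}$.

Write
$$x=(y,t_1,\dots,t_n)\in\mathbb R^d,\qquad v=(v_0,v',t_{n+1},\dots,t_{n+n'})\in\mathbb R^P.$$
The bounds on $n$ and $n'$ make this possible. Any remaining coordinates are ignored by the polynomials below and are set to zero at evaluation points. Define the symmetric matrix polynomial $F_{\theta,a}$ by
$$v^\top F_{\theta,a}(x)v=G_\tau\Big(y-a_E-\sum_{j\le n}t_j\theta_j,\ \ v_0,\ \ v'-v_0a_{E'}-\sum_{j>n}t_j\theta_j\Big).$$
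It is PSD everywhere, has degree at most four, and has uniformly bounded coefficients.

From now on, $v_0=1$ and $\zeta=(y,v')$, and $(\zeta,t)$ ranges over $\Omega=\{|\zeta|_\infty\le1\}\times[0,1]^{n+n'}$. In particular $x\in\mathscr K$. With $g_\tau(y,v')=G_\tau(y,1,v')$, we have
$$v^\top F_{\theta,a}(x)v=g_\tau\Big(\zeta-a-\sum_jt_j\theta_j\Big).\tag{13}$$

*Step 4: factorization.* By (R), there is a linear map $F\mapsto f_F$ into a fixed finite-dimensional subspace of $\mathcal F_K$, with $\mathbf Df_F=\omega F$ on $\mathscr K$. Let $f_{\theta,a}$ be the image of $F_{\theta,a}$. Then $\|f_{\theta,a}\|_K\lesssim1$ and $(f_{\theta,a},0)\in C$.

Let $T$ be an $\varepsilon$-tightening of size $N$, and restrict $f$ to this subspace. The constraint $\beta\ge\|f\|_K$ becomes one matrix inequality of fixed order. So the lifted feasible set is as in Lemma 6, with size $O(N)$. It contains a point above each pair $(f_{\theta,a},\varepsilon\|f_{\theta,a}\|_K)$. Since $T\subseteq C$, the affine functions
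$$(f,b)\mapsto v^\top(\mathbf Df(x)+bI_P)v\,/\,\omega(x)$$
are non-negative on it. At the points just mentioned, their values equal (13) up to $O(\varepsilon)$, and in particular are bounded.

Partition the range of $(\theta,a)$ and the set $\Omega$ into finitely many boxes, so that (13) varies by at most $\varepsilon$ on each product of boxes. Pick one representative in each box, and apply Lemma 6 with the probabilities induced by the uniform distributions. We obtain PSD step functions $A_m(\theta,a)$ and $Q_m(\zeta,t)$ with
$$\Big|\sum_m\operatorname{tr}(A_mQ_m)-g_\tau\Big(\zeta-a-\sum_jt_j\theta_j\Big)\Big|\le c_1\varepsilon,\qquad\mathbb E\|A_m\|_F^2\le1,\qquad\sum_m\|Q_m\|_{L^2}\lesssim\sqrt N.\tag{14}$$
These constants do not depend on $\tau$. We now set $\tau^4=2c_1\varepsilon/\eta$, and extend each $Q_m$ by zero outside $\Omega$.

*Step 5: a square root of $p$.* For $w\in W^k$, $j\in[n]$ and $j'\in[n']$, define
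$$u_j(w)=\Big(\delta_0w_{0,j},\ \Big(\delta_i\sum_{j'}w_{i,j,j'}\Big)_{1\le i<L}\Big)\in E,\qquad u_{n+j'}(w)=\Big(\rho_i\sum_jw_{i,j,j'}\Big)_{1\le i<L}\in E'.$$
For each of the $n+n'$ indices $j$, let $U_j$ be the set of values of $u_j$. Then $\#U_j\le(\#W)^k$.

The sum of all these vectors is $\bar u(w)=((\delta_is^i)_{i\ge0},(\rho_is^i)_{i\ge1})$. By Lemma 9(2), $\tau^{-4}g_\tau(\bar u(w))$ is within $\eta/2$ of $p(\sum_is^i)$. For small $\varepsilon$ we have $|\bar u(w)|_\infty\le1/2$. Hence $(a+\bar u(w)+\sum_jt_j\theta_j,\ t)\in\Omega$ for all $t\in[0,1]^{n+n'}$.

Apply Lemma 7 to each $Q_m$, and call the resulting factors $B_{m,u}$. For fixed $(\theta,a)$, define the Euclidean-valued maps
$$H(u)=\tau^{-2}\big(A_m^{1/2}B_{m,u}\big)_m,\qquad h(w)=H(u(w)).$$
Then $|h(w)|^2=\tau^{-4}\sum_m\operatorname{tr}\big(A_m\,Q_{m,\theta}(a+\bar u(w))\big)$. Integrating the first bound of (14) in $t$ shows that this is within $\eta/2$ of $\tau^{-4}g_\tau(\bar u(w))$. It is therefore within $\eta$ of $p(\sum_is^i)$. Lemma 8 applies for every $(\theta,a)$, and gives
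$$\eta^2\le\sum_{w,w'\in W^k}\mathbb E\,|\Delta^{[k]}_{w,w'}h|^2.\tag{15}$$

On the other hand, $\|A^{1/2}B\|_F^2\le\|A\|_F\|B\|_4^2$. By the Cauchy–Schwarz inequality, Lemma 7 and (14),
$$\mathbb E\,|\Delta^J_{u,u'}H|^2\lesssim\tau^{-4}\sqrt N\prod_{j\in J}|u_j-u_j'|_1^{1/2}.\tag{16}$$

*Step 6: comparing the two kinds of differences.* Write $h(w)=\tilde h(w,w)$, where
$$\tilde h(w,\tilde w)=H\big(u_1(w),\dots,u_n(w),\ u_{n+1}(\tilde w),\dots,u_{n+n'}(\tilde w)\big).$$
Changing a variable in both copies amounts to changing it in the first copy and then in the second. Hence $\Delta^{[k]}_{w,w'}h$ is a sum of at most $2^k$ mixed differences of $\tilde h$. In each of them, every variable is differenced in exactly one copy. Variables of level $0$ are differenced in the first copy, since they do not occur in the second.

Fix one such term. Say that an index $j\le n$ is *hit at level $i$* if some variable of level $i$ entering $u_j$ is differenced in the first copy. All indices $j\le n$ are hit at level $0$. Let $i$ be the largest level at which they are all hit.

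If $i<L-1$, some $j\le n$ is not hit at level $i+1$. For this $j$, all the variables $w_{i+1,j,j'}$, $j'\in[n']$, are differenced in the second copy.

Keep one level-$i$ difference in the first copy for each $j\le n$. If $i<L-1$, also keep the $n'$ differences just found. Expand all other differences into signed sums. Each kept difference changes a single argument of $H$, and these arguments are distinct. The changes are $O(\delta_i)$ for the first kind and $O(\rho_{i+1})$ for the second.

The term is therefore a signed sum of at most $2^k$ expressions $\Delta^J_{u,u'}H$, each with
$$\prod_{j\in J}|u_j-u'_j|_1\lesssim\delta_i^{\,n}\rho_{i+1}^{\,n'}\le\tau^\kappa .$$
Combining this with (15) and (16) gives $\eta^2\lesssim\tau^{\kappa/2-4}\sqrt N$. Hence $N\gtrsim\tau^{8-\kappa}$, and $\tau^4$ is a constant multiple of $\varepsilon$. ∎

#### A.2.3 Proof of Corollary 4

The upper bounds are Theorem 2. Lower bounds with a non-positive exponent of $1/\varepsilon$ follow from $N(\varepsilon)\ge1$.

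If $q\le49$, then $q\le7\sqrt q$, so it suffices to obtain the exponent $(d-14)/4$ for $d\ge15$. Apply Theorem 3 with $L=1$, $n=d-6$ and $n'=0$.

If $q>49$, take $L=\lceil\sqrt{q/12}\rceil$, $n=d-6L$, $n'=q-6L$ and $\gamma_i=i/L$. Since $6L<\sqrt{3q}+6<q$, we have $n\ge n'\ge1$. Therefore
$$\kappa\ \ge\ n+n'-\frac{n'}L\ =\ d+q-12L-\frac qL+6\ \ge\ d+q-2\sqrt{12q}-6.$$
As $2\sqrt{12}<7$, this gives $\kappa-8\ge d+q-7\sqrt q-14$.

Finally, let $P\ge d^2$ and $d\ge18$. Take $L=2$, $n=d-12$, $n'=n^2\le P-7$ and $\gamma_1=1-1/n$. Then $\kappa=\min(2n,2n-1)=2d-25$, so $(\kappa-8)/4\ge(d-17)/2$. ∎
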